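# Order-Optimal Conditions for Identifying Correlated Sources by Random Spatial Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—The covariance of $M$ sensor outputs can reveal far more than $M$ uncorrelated sources. This paper determines, up to constant factors, how much of this gain survives strong correlation. The sources lie on a grid of $N$ directions, each keeps a variance of at least $\gamma$ after linear prediction from the others, and the sensing matrix is drawn independently of their covariance. For at most $D\le N/2$ sources whose covariance eigenvalues are bounded by any given $\bar\lambda_1\ge\dots\ge\bar\lambda_D\ge2\gamma$, the least number of sensors permitting exact support recovery is of order**
$$\min_{0\le r\le D}\Big\{r+\frac{\sqrt{\log N}}{\gamma}\Big(\sum_{k>r}\bar\lambda_k^2\Big)^{1/2}\Big\}.$$
**The lower bound covers every sensing matrix and estimator. The upper bound is attained by a Gaussian matrix and closed form estimators. With bounded powers, constant $\gamma$ and $M\gtrsim\log N$, order $M^{3/2}/\sqrt{\log N}$ sources can therefore be identified with no further restriction on their correlation, and this order is optimal. Order $M^2/\log N$ is attained when the correlation comes from at most $(1-\epsilon)M$ common factors of any strength. Guarantees are also given for finitely many noisy Gaussian snapshots, and for random linear arrays under a bound on the peak received power.**

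***Keywords*—Support Recovery, Correlated Sources, More Sources than Sensors, Sidelobe Cancellation, Minimax Bounds.**

## I. Introduction

In direction finding and spectrum sensing, one often needs to know only which directions carry power. With $N$ candidate directions and $M$ sensors, a snapshot is modeled as
$$y=Ax+n,\qquad A\in\mathbb C^{M\times N},\tag{1}$$
where $n$ is white noise and $x$ vanishes outside an unknown set $S$ of at most $D$ indices. The task is to find $S$.

Two extreme cases are well understood. If the source covariance is unrestricted, uniqueness for all signals requires $D<M$ [2], [3], which is the range of MUSIC [4]. If the sources are uncorrelated, the Khatri-Rao structure of the output covariance allows $D$ of order $M^2$ [5]. Stable recovery up to logarithmic factors of this size is known for random matrices [6], [7]. Lower bounds on the number of snapshots for uncorrelated sources appear in [8], [9].

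Pal and Vaidyanathan [1] asked whether more sources than sensors can be identified between these extremes, and how the cross correlations affect the answer. They treated the cross terms as bounded noise. For unit norm columns, their condition [1, Corollary 1] requires the ratio of the largest cross correlation to the smallest power to be $O(M/D^2)$. It therefore reaches $D>M$ only for correlations of size $O(1/M)$. Another approach changes the array over time [10].

In this paper we use one sensing matrix and draw it independently of the source covariance. Such a guarantee, familiar from [11], holds for each fixed covariance with high probability, whereas that of [1] holds for all admissible covariances at once. Section II shows that this change is unavoidable for strong correlation. We also assume that each source has a component of variance $\gamma>0$ which cannot be predicted linearly from the others.

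Under these assumptions the answer is governed by the eigenvalues of the source covariance. Roughly the $M$ largest are harmless, however large they are. The remaining ones must have Euclidean norm $O(\gamma M/\sqrt{\log N})$. Theorem 1 proves necessity in the worst case, Theorem 2 proves sufficiency, and Corollary 1 combines them into the formula in the abstract. For bounded powers, constant $\gamma$ and $M\gtrsim\log N$, increasing correlation lowers the number of identifiable sources only until it reaches order $M^{3/2}/\sqrt{\log N}$. To our knowledge, neither this limit nor a guarantee with $D\gg M$ for unstructured correlations of constant size has been published.

The estimator draws on several known ideas. It is a sidelobe canceller [12], whose residual is the error of a Nyström approximation [13]. That conditioning on a few random observations reduces correlation is the principle of correlation rounding [14]. Removing a low rank part before random probing underlies Hutch++ [15]. We allow negative diagonal loading, because many small eigenvalues act like a multiple of the identity, as observed in regression [16] and sketching [17].

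## II. Support Recovery with Correlated Sources: Problem Formulation

Let $R=\mathrm E[xx^H]$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $S=\{j:R_{jj}>0\}$. The estimator is given $A$ and
$$R_y=ARA^H+\sigma^2I,\tag{2}$$
with $\sigma^2$ unknown. We write $a_j$ for the columns of $A$, $I_S$ for the coordinate projection onto $S$, and $L=\log N$, where $N\ge2$. The letters $c,C$ denote positive absolute constants which may change between occurrences. A subscript $\epsilon$ allows dependence on $\epsilon$. The *spectral tail* of $R$ is
$$\mathcal E_r(R)=\Big(\sum_{k>r}\lambda_k^2\Big)^{1/2}=\min_{\operatorname{rank}F\le r}\|R-F\|_F .$$

*Definition 1:* The covariance $R$ has *floor* $\gamma>0$ if $v^HRv\ge\gamma|v_j|^2$ for all $v\in\mathbb C^N$ and $j\in S$.

Equivalently, the linear prediction error of each active source from the others has variance at least $\gamma$. For example, unit power sources with all pairwise correlations equal to $0.9$ have floor $0.1$. Fully coherent sources are excluded.

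*Definition 2:* A class of covariances is *identifiable with $M$ sensors* if there are a distribution on $M\times N$ matrices and an estimator $\hat S(A,R_y)$ such that $\Pr(\hat S=S)\ge1/2$ for each $R$ in the class and each $\sigma^2$.

We will use the following facts about leverage. For $j\in S$, let $h_j$ be the $j$th diagonal entry of the projection onto the row space of $A_S$. Then $\sum_{j\in S}h_j\le M$. Put $S_0=S\setminus\{j\}$ and $\Sigma=A_{S_0}A_{S_0}^H$. If $h_j<1$, then $a_j$ lies in the range of $\Sigma$, and the Sherman-Morrison formula gives
$$a_j^H\Sigma^+a_j=h_j/(1-h_j).\tag{3}$$

This explains the order of quantifiers in Definition 2. For any $A$ and $|S|\ge2M$, some $h_j$ is at most $1/2$. Then $a_j=Av$ for a vector $v$ supported on $S_0$ with $\|v\|\le1$. The covariances $\gamma I_S$ and $\gamma(I_{S_0}+vv^H)$ have different supports and the same $R_y$, although their nonzero eigenvalues lie in $[\gamma,2\gamma]$. Thus $2M$ sources cannot be guaranteed if such a covariance may be chosen after seeing $A$.

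A *Gaussian* vector or matrix has independent $\mathcal{CN}(0,1)$ entries. We use three standard facts [18].

- **(G1)** For a Gaussian vector $g$ and Hermitian $H$, with probability at least $1-2e^{-t}$,
$$|g^HHg-\operatorname{tr}H|\le C(\|H\|_F\sqrt t+\|H\|t).$$
- **(G2)** For a Gaussian matrix $G$ with $m$ rows, with probability at least $1-2e^{-m}$,
$$\|GHG^H-(\operatorname{tr}H)I\|\le C(\sqrt m\|H\|_F+m\|H\|).$$
This follows from (G1) on a $1/4$-net of the unit sphere.
- **(G3)** A 1-Lipschitz function of a Gaussian matrix exceeds its mean by $t$ with probability at most $e^{-t^2}$. In particular, if both dimensions are at most $m$, then $\|G\|\le4\sqrt m$ with probability at least $1-e^{-m}$.

## III. A Necessary Condition for Every Sensing Matrix

We hide one source behind a random correlated background. The first lemma shows that such a background masks a rank one change at a level set by its spectral tail. Here $\mathrm{KL}$ is the Kullback-Leibler divergence between the laws of its arguments.

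*Lemma 1:* Let $Z$ be an $M'\times D$ Gaussian matrix, with $1\le M'\le M\le D-2$. Let $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_D)$, where $\mu_1\ge\dots\ge\mu_D\ge0$ and $\mu_{M+2}>0$. Then $W=Z\Lambda Z^H$ satisfies, for $t\ge0$,
$$\mathrm{KL}(W+te_1e_1^T\,\|\,W)\le\frac{3t^2}{2\sum_{k\ge M+2}\mu_k^2}.\tag{4}$$

*Proof:* Let $\zeta^H$ be the first row of $Z$, and let $Z'$ consist of the other rows. Given $Z'$, choose a subspace $\mathcal V$ of dimension $M-1$ containing the range of $\Lambda Z'^H$. Condition on $Z'$ and on the projection of $\zeta$ onto $\mathcal V$. This fixes every entry of $W$ except $W_{11}$. By convexity of the divergence, it suffices to bound the conditional divergence of $W_{11}+t$ from $W_{11}$.

Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of the compression of $\Lambda$ to $\mathcal V^\perp$. Interlacing gives $\nu_i\ge\mu_{i+M-1}$. A singular value decomposition of $\Lambda^{1/2}$ restricted to $\mathcal V^\perp$ gives
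$$W_{11}=\text{constant}+\sum_i\nu_i|g_i+b_i|^2,$$
with $g$ Gaussian and $b_i$ fixed. For $0\le\nu'\le\nu$,
$$\mathrm Ee^{-s\nu|g_i+b|^2}=\frac1{1+s\nu'}\cdot\frac{1+s\nu'}{1+s\nu}\cdot\exp\Big(|b|^2\Big(\frac1{1+s\nu}-1\Big)\Big).$$
The three factors are the Laplace transforms of an exponential variable of mean $\nu'$, a mixture of zero and an exponential variable, and a compound Poisson variable. Apply this to the indices $3i-2,3i-1,3i$ with $\nu'=\nu_{3i}$. It follows that $W_{11}$ has the law of
$$\sum_i\nu_{3i}\Gamma_i+\Xi,$$
where the $\Gamma_i$ have density $u^2e^{-u}/2$ on $u>0$, and all the $\Gamma_i$ and $\Xi$ are independent.

Since $\mathrm E\Gamma_i^{-1}=\mathrm E\Gamma_i^{-2}=1/2$ and $\log(1+u)\ge u-u^2/2$ for $u\ge0$, we have, for $s\ge0$,
$$\mathrm{KL}(\Gamma_i+s\,\|\,\Gamma_i)=s-2\mathrm E\log(1+s/\Gamma_i)\le s^2/2.$$
Shifting each $\Gamma_i$ by $t\nu_{3i}/\sum_l\nu_{3l}^2$ shifts the sum by $t$. By data processing, the divergence is at most $t^2/(2\sum_i\nu_{3i}^2)$. Finally,
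$$3\sum_i\nu_{3i}^2\ge\sum_{i\ge3}\nu_i^2\ge\sum_{k\ge M+2}\mu_k^2.\qquad\blacksquare$$

Now choose $S$ uniformly among the sets of size $D$, choose $j$ uniformly in $S$, and let $S_0=S\setminus\{j\}$. Let $X\in\mathbb C^{N\times D}$ be Gaussian on the rows in $S_0$ and zero elsewhere. Define the random covariance
$$R=\gamma I_S+\frac1{16D}X\Lambda X^H.\tag{5}$$
It has floor $\gamma$. By (G3), with probability at least $1-e^{-D}$,
$$\lambda_k(R)\le\gamma+\mu_k\qquad(1\le k\le D).\tag{6}$$

*Theorem 1:* Suppose that $32M\le D\le N/2$ and
$$\sum_{k\ge M+2}\mu_k^2\ge C\,\frac{\gamma^2M^2}{\log N}.\tag{7}$$
Then, for every $A\in\mathbb C^{M\times N}$ and every estimator, the support of (5) is recovered from $R_y$ with probability at most $1/4$. Hence no class containing (5) with probability greater than $1/2$ is identifiable with $M$ sensors.

*Proof:* Call $(S_0,j)$ good if $h_j\le16M/D$. By Markov's inequality this fails with probability at most $1/16$. For a good pair, (3) gives $a_j^H\Sigma^+a_j\le32M/D$.

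Fix $S_0$. Let $\mathsf P_j$ be the law of $R_y$ given $j$, and let $\mathsf P_0$ be its law with source $j$ deleted. The latter does not depend on $j$.

For good $j$ with $a_j\ne0$, subtract $\gamma\Sigma+\sigma^2I$, whiten on the range of $\Sigma$, rotate, and multiply by $16D$. This invertible change takes the two laws to those of Lemma 1, with
$$t=16D\gamma\,a_j^H\Sigma^+a_j\le512\gamma M.$$
If $a_j=0$ the laws coincide. Therefore $\mathrm{KL}(\mathsf P_j\|\mathsf P_0)\le\delta L$ for all good $j$, where $\delta$ can be made any small constant by the choice of $C$ in (7).

There are $N_1=N-D+1>N/2\ge32$ choices of $j$, and the events $E_j=\{\hat S=S_0\cup\{j\}\}$ are disjoint. Let
$$q=\frac1{N_1}\sum_{j\text{ good}}\mathsf P_j(E_j).$$
At most $\sqrt{N_1}$ indices have $\mathsf P_0(E_j)>N_1^{-1/2}$. For the others we use
$$\mathrm{KL}(\mathsf P_j\|\mathsf P_0)\ge\mathsf P_j(E_j)\log\frac1{\mathsf P_0(E_j)}-\log2,$$
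and obtain
$$q\le N_1^{-1/2}+\frac{2(\delta L+\log2)}{\log N_1}.$$
This is at most $1/8$ when $\delta\le1/100$ and $N$ exceeds an absolute constant $N_0$. For $N\le N_0$, Pinsker's inequality gives $q\le1/N_1+\sqrt{\delta L/2}\le1/8$ once $\delta$ is small enough.

The success probability is thus at most $1/16+1/8<1/4$. Averaging extends this bound to random $A$, which proves the last assertion. ■

For Gaussian sources and noise, the law of the snapshots depends only on $R_y$. Theorem 1 then applies to any processing of any number of snapshots.

## IV. Support Recovery by Cancellation

Divide the sensors into $M_1$ auxiliary sensors and $M_2=M-M_1$ main sensors. Let $A_1,A_2$ be the corresponding blocks of $A$, and let $R_{11},R_{12},R_{21},R_{22}$ denote the blocks of $R_y$. Write $b_j$ for the $j$th column of $A_2$. Given $w>0$, the estimator has three steps.

1) **Load.** Set $Q=R_{11}-\lambda_{\min}(R_{11})I+wI$.

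2) **Cancel.** Set $V=R_{22}-R_{21}Q^{-1}R_{12}$.

3) **Scan.** Output $\hat S=\{j:\hat p_j>\gamma/40\}$, where
$$\hat p_j=\operatorname{tr}(W_jV),\qquad W_j=\frac{b_jb_j^H-(\|b_j\|^2/M_2)I}{\|b_j\|^4(1-1/M_2)}.\tag{8}$$

The cost is $O(M^3+NM^2)$ operations. Note that $\operatorname{tr}W_j=0$ and $b_j^HW_jb_j=1$.

Put $z=\lambda_{\min}(A_1RA_1^H)-w$, so that $Q=A_1RA_1^H-zI\succ0$. Then
$$V=A_2\tilde RA_2^H+\sigma^2I,\qquad\tilde R=R-RA_1^HQ^{-1}A_1R.\tag{9}$$
Hence $\hat p_j$ does not depend on $\sigma^2$. The matrix $\tilde R$ may be indefinite, but it vanishes outside $S\times S$ and does not depend on $A_2$. Completing the square gives
$$v^H\tilde Rv=\min_u\big\{(v-A_1^Hu)^HR(v-A_1^Hu)-z\|u\|^2\big\}.\tag{10}$$

The next lemma shows that cancellation acts like clipping the eigenvalues of $R$. It allows extra columns, which will represent noise in Section V.

*Lemma 2:* Let $0<\epsilon<1$, $M\ge C_\epsilon L$ and $N'\ge N$. Let $A$ be an $M\times N'$ Gaussian matrix. Suppose the fixed matrix $R\succeq0$ and the number $\tau>0$ satisfy
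$$\sum_k\min\{1,\lambda_k^2/\tau^2\}\le(1-\epsilon/2)M.\tag{11}$$
Let $B$ be obtained from $R$ by replacing each $\lambda_k$ with $\min(\lambda_k,\tau)$. Take $M_2=\lfloor\epsilon M/4\rfloor$ and $w=C_0\tau M$, for a suitable absolute constant $C_0$. With probability at least $1-1/(2N)$, for all $j\le N$,
$$\tilde R_{jj}\ge B_{jj}/2,\qquad|\hat p_j-\tilde R_{jj}|\le C_\epsilon\tau\sqrt{L/M}.\tag{12}$$

*Proof:* We have $\|B\|\le\tau$ and $\|B\|_F\le\tau\sqrt M$. Let the columns of $U$ be an orthonormal basis of the range of $R-B$. By (11), their number $q$ satisfies $M_1-q\ge\epsilon M/4$. Put $G=A_1U$, an $M_1\times q$ Gaussian matrix.

*Step 1: The auxiliary sensors.* With probability at least $1-CNe^{-cM}$, for an absolute constant $C_1$,
$$\|A_1BA_1^H-(\operatorname{tr}B)I\|\le C_1\tau M,\qquad\|A_1B\|\le C_1\tau\sqrt M,\tag{13}$$
$$\|A_1Be_j\|^2\le2M\tau B_{jj}\quad(j\le N),\qquad\sigma_{\min}(G)\ge c_\epsilon\sqrt M.\tag{14}$$
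Indeed, (13) follows from (G2) applied to $B$ and $B^2$. The first part of (14) follows from (G1) and $B^2\preceq\tau B$.

For the second part, a fixed unit vector $v$ has $\|Gv\|\le2\delta\sqrt{M_1}$ with probability at most $(4e\delta^2)^{M_1}$. A $\delta/4$-net of the sphere has at most $(12/\delta)^{2q}$ points. The union bound is at most $C^M\delta^{\epsilon M/2}$, which is below $e^{-M}$ for a small $\delta=\delta(\epsilon)$. Together with $\|G\|\le4\sqrt{M_1}$, this yields $\sigma_{\min}(G)\ge\delta\sqrt{M_1}$.

Take $C_0=\max(4C_1,8)$. We have $A_1RA_1^H\succeq A_1BA_1^H$, and their difference has rank less than $M_1$. By (13), $\lambda_{\min}(A_1RA_1^H)$ is therefore within $w/4$ of $\operatorname{tr}B$. It follows that
$$\tfrac w2I\preceq A_1BA_1^H-zI\preceq\tfrac{3w}2I.\tag{15}$$

*Step 2: The residual.* Replace $R$ by the smaller matrix $B$ in (10), use (15), and minimize over $u$. This gives
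$$\tilde R\succeq B-\tfrac2wBA_1^HA_1B=:B-E_-.\tag{16}$$
By (14), $\tilde R_{jj}\ge B_{jj}(1-4M\tau/w)\ge B_{jj}/2$.

For an upper bound, choose $u=Jv$ in (10), where $J=G(G^HG)^{-1}U^H$, or $J=0$ if $q=0$. Then $U^H(v-A_1^Hu)=0$, so $R$ can be replaced by $B$ without changing the value. Thus
$$\tilde R\preceq B-J^HA_1B-BA_1^HJ+\tfrac{3w}2J^HJ=:B+E_+.\tag{17}$$
Since $\|J\|\le C_\epsilon/\sqrt M$, both $E_\pm$ have norm at most $C_\epsilon\tau$. Both have rank at most $3M$. Each eigenvalue of $\tilde R$ lies between the corresponding eigenvalues of $B-E_-$ and $B+E_+$. Consequently
$$\|\tilde R\|\le C_\epsilon\tau,\qquad\|\tilde R\|_F\le C_\epsilon\tau\sqrt M.\tag{18}$$

*Step 3: The main sensors.* Condition on $A_1$ and $b_j$. Except with probability $2e^{-cM_2}$, we have $\|b_j\|^2\ge M_2/2$. Then $\|W_j\|_F\le C/M_2$ and $\|W_jb_j\|\le C/\sqrt{M_2}$. Write $A_2=b_je_j^T+A'$. By (9),
$$\hat p_j-\tilde R_{jj}=2\operatorname{Re}\big(b_j^HW_jA'\tilde Re_j\big)+\operatorname{tr}\big(W_jA'\tilde RA'^H\big).$$
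The first term is a centered normal variable with standard deviation at most $C\|\tilde R\|/\sqrt{M_2}$.

The second term is a quadratic form in the Gaussian entries of $A'$. Up to transposition, its matrix is the Kronecker product of $W_j$ and a principal submatrix of $\tilde R$. It has mean zero because $\operatorname{tr}W_j=0$. By (G1), except with probability $1/(8N^2)$,
$$|\hat p_j-\tilde R_{jj}|\le C\Big(\|\tilde R\|\sqrt{\frac L{M_2}}+\frac{\|\tilde R\|_F\sqrt L+\|\tilde R\|L}{M_2}\Big).$$
Now use (18), $M\ge C_\epsilon L$, and a union bound over $j\le N$. ■

*Theorem 2:* Let $0<\epsilon<1$ and $M\ge C_\epsilon\log N$, and let $A$ be Gaussian. Suppose the fixed covariance $R$ has floor $\gamma$ and, for some integer $0\le r\le(1-\epsilon)M$,
$$\mathcal E_r(R)\le c_\epsilon\frac{\gamma M}{\sqrt{\log N}}.\tag{19}$$
Then the estimator, with $M_2$ and $w$ depending only on $M,N,\gamma,\epsilon$, returns $S$ with probability at least $1-1/N$.

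*Proof:* Set $\tau=c_1\gamma\sqrt{M/L}$, with $c_1=c_1(\epsilon)$ chosen so that the error in (12) is at most $\gamma/100$. Take $c_\epsilon=c_1\sqrt\epsilon/8$ in (19), and take $M/L$ large enough that $\tau\ge\gamma$. The left side of (11) is at most $r+\mathcal E_r(R)^2/\tau^2$, so Lemma 2 applies.

For $j\notin S$ we have $\tilde R_{jj}=0$, and hence $\hat p_j\le\gamma/100$. For $j\in S$, the inequality $B\succeq R(I+R/\tau)^{-1}$ gives
$$B_{jj}\ge\min_v\{v^HRv+\tau\|e_j-v\|^2\}.\tag{20}$$
By Definition 1, this is at least
$$\min_{s\in\mathbb C}\{\gamma|s|^2+\tau|1-s|^2\}=\frac{\gamma\tau}{\gamma+\tau}\ge\frac\gamma2.$$
Thus $\hat p_j\ge\gamma/4-\gamma/100>\gamma/40$. ■

**Remarks:**

1) **Cost of an eigenvalue.** In (11), an eigenvalue above $\tau$ uses one sensor regardless of its size. A smaller eigenvalue $\lambda$ uses the fraction $\lambda^2/\tau^2$ of a sensor.

2) **Prior knowledge.** The estimator does not need $r$, the number of sources, the noise power, or the form of the correlation.

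3) **Agreement of the bounds.** Conditions (7) and (19) compare a spectral tail with the same quantity $\gamma M/\sqrt{\log N}$. This yields the following characterization.

*Corollary 1:* Let $1\le D\le N/2$ and $\bar\lambda_1\ge\dots\ge\bar\lambda_D\ge2\gamma$. Consider the covariances with at most $D$ active sources, floor $\gamma$, and $\lambda_k(R)\le\bar\lambda_k$ for $k\le D$. The least number $M^*$ of sensors with which this class is identifiable satisfies
$$c\Phi\le M^*\le C\Phi,\qquad\Phi=\min_{0\le r\le D}\Big\{r+\frac{\sqrt{\log N}}\gamma\Big(\sum_{k>r}\bar\lambda_k^2\Big)^{1/2}\Big\}.\tag{21}$$

*Proof:* Note that $1\le\Phi\le D$. Suppose $M$ sensors suffice. If $D<32M$, then $\Phi<32M$. Otherwise take $\mu_k=\bar\lambda_k-\gamma\ge\bar\lambda_k/2$. By (6) and Theorem 1, condition (7) must fail. Choosing $r=M+1$ then gives $\Phi\le CM$.

For the upper bound, first observe that $D+1$ or more Gaussian sensors always suffice. The floor makes the $S\times S$ block of $R$ nonsingular. The range of $R_y-\lambda_{\min}(R_y)I$ is therefore the span of the active columns, and almost surely it contains no other column. This settles the case $D\le2\Phi$.

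If $D>2\Phi$, the minimizing $r$ is below $D/2$. Hence $\Phi^2\ge2DL>4\Phi L$, so $\Phi>4L$. Theorem 2 now applies with $\epsilon=1/2$ and $M=\lceil C\Phi\rceil$. ■

## V. Finite Snapshots and Linear Arrays

A noisy sample covariance is itself of the form (2), for a larger Gaussian matrix and a different source covariance. Lemma 2 can therefore be applied to it directly.

*Theorem 3:* Under the assumptions of Theorem 2, observe $T$ independent snapshots (1), where $x\sim\mathcal{CN}(0,R)$, $n\sim\mathcal{CN}(0,\sigma^2I)$ and $A$ are independent. Let $P_r=\sum_{k>r}\lambda_k$. If
$$T\ge\max\Big\{2M,\;C_\epsilon\frac{(P_r+\sigma^2)^2\log N}{\gamma^2M^2}\Big\},\tag{22}$$
then the same estimator, applied to the sample covariance, returns $S$ with probability at least $1-1/N$.

*Proof:* Write the data as $Y=AX+\sigma Z$, with $Z$ Gaussian. Then
$$\frac1TYY^H=[A\ \ Z]\,\Psi\Psi^H\,[A\ \ Z]^H,\qquad\Psi=\frac1{\sqrt T}\begin{bmatrix}X\\\sigma I_T\end{bmatrix}.$$
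We condition on $X$ and apply Lemma 2 to $\Psi\Psi^H$, with $\tau$ as in Theorem 2. Two properties of $X$ must be checked.

*The tail.* Let $X'$ be the projection of $X$ off the leading $r$ eigenvectors of $R$. Then $X^HX-X'^HX'$ has rank at most $r$, and
$$\mathrm E\|X'^HX'\|_F^2=T^2\mathcal E_r(R)^2+TP_r^2.$$
The Schatten norm $\|X'^HX'\|_F^{1/2}$ is a $\sqrt{\lambda_{r+1}}$-Lipschitz function of the underlying Gaussian matrix. By (G3), except with probability $e^{-T}$,
$$\mathcal E_r(\Psi\Psi^H)\le\frac{\|X'^HX'\|_F}T+\frac{\sigma^2}{\sqrt T}\le4\mathcal E_r(R)+\frac{2P_r+\sigma^2}{\sqrt T}\le\tau\sqrt{\epsilon M/2}.$$
The last step uses (19) and (22). Thus (11) holds.

*The diagonal of $B$.* Fix $j\in S$. Let $\psi_j$ be the $j$th row of $\Psi$, and let $\Psi_{-j}$ consist of the other rows. Let $\Pi$ project onto eigenvectors for the $T-M$ smallest eigenvalues of $\Psi_{-j}^H\Psi_{-j}$.

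Given $\Psi_{-j}$, the row $\psi_j$ is normal with covariance $\gamma_jI/T$, where $\gamma_j\ge\gamma$. A noncentral chi-square variable stochastically dominates the central one. Hence $\|\psi_j\Pi\|^2\ge\gamma/4$, except with probability $2e^{-cM}$. By (11), fewer than $M$ eigenvalues of $\Psi_{-j}^H\Psi_{-j}$ exceed $\tau$. Therefore
$$\beta:=\psi_j\big(I+\Psi_{-j}^H\Psi_{-j}/\tau\big)^{-1}\psi_j^H\ge\gamma/8.$$
Apply (20) to $\Psi\Psi^H$ and minimize first over the coordinates other than $j$. This gives
$$B_{jj}\ge\min_s\{\beta|s|^2+\tau|1-s|^2\}\ge\gamma/9.$$

It follows that $\hat p_j\ge\gamma/18-\gamma/100>\gamma/40$ on $S$. For inactive $j\le N$ we have $\psi_j=0$, so $\hat p_j\le\gamma/100$. A union bound completes the proof. ■

We next consider a linear array with sensors at integer multiples $d_1,\dots,d_M$ of half a wavelength. On a uniform grid of spatial frequencies, the $k$th row of $A$ is $\alpha(d_k)$, where $\alpha(d)=(e^{2\pi\mathrm i\,dj/N})_{j=1}^N$. Define the peak received power
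$$P_{\max}=\max_{0\le d<N}\alpha(d)R\,\alpha(d)^H.$$
The average of the same quantity over $d$ is $\operatorname{tr}R$.

*Theorem 4:* Let the $d_k$ be independent and uniform on $\{0,\dots,N-1\}$, and let $M\ge C\log^2N$. Suppose the fixed covariance $R$ has floor $\gamma$ and
$$P_{\max}\le P:=c\,\gamma M^{3/2}/\log N.\tag{23}$$
Then the estimator with $M_2=\lfloor M/2\rfloor$ and $w=2P$ recovers $S$ from $R_y$ with probability at least $1-1/N$.

*Proof:* The diagonal entries of $A_1RA_1^H$ are at most $P$, so $\eta:=-z$ lies in $[P,2P]$. With $H=R^{1/2}A_1^HA_1R^{1/2}$,
$$0\preceq\tilde R=\eta R^{1/2}(H+\eta I)^{-1}R^{1/2}\preceq R.$$
Once $c$ is fixed, the assumption on $M$ ensures $P\ge\gamma M$. For $j\in S$, (10) and the floor then give
$$\tilde R_{jj}\ge(\gamma^{-1}+M_1/\eta)^{-1}\ge\gamma/2.$$

We use the matrix Chernoff bound [19]: if independent positive semidefinite $N\times N$ matrices have norms at most $1/q$ and their sum has mean $I$, then the sum is at least $I/2$ except with probability $Ne^{-q/8}$.

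Take $q=\lceil32L\rceil$ and $\Omega=M_1R+qPI$. Apply the bound to the $M_1$ rank one summands of $H$ together with $q$ copies of $PI$, each multiplied on both sides by $\Omega^{-1/2}$. Except with probability $N^{-3}$,
$$q(H+\eta I)\succeq H+qPI\succeq\Omega/2.$$
Consequently
$$\|\tilde R\|\le\beta:=CPL/M,\qquad\|\tilde R\|_F^2\le\beta\operatorname{tr}R\le\beta P.$$

Condition on $A_1$ and fix $j$. For the rows $\alpha_k$ of $A_2$, define
$$v_0=e_j^T\tilde R^{1/2},\qquad v_k=\overline{\alpha_{kj}}\,\alpha_k\tilde R^{1/2}-v_0\quad(1\le k\le M_2).$$
The latter vectors are independent, identically distributed and centered. They satisfy $\|v_k\|\le2\sqrt P$ and $\mathrm Ev_k^Hv_k\preceq\tilde R$. Since the entries of $A$ have modulus one, (8) becomes
$$\hat p_j=\tilde R_{jj}+\frac2{M_2}\operatorname{Re}\sum_kv_kv_0^H+\frac1{M_2(M_2-1)}\sum_{k\ne l}\operatorname{Re}v_kv_l^H.\tag{24}$$
By Bernstein's inequality, except with probability $1/(4N^2)$, the middle term has magnitude at most
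$$C\sqrt{\tilde R_{jj}P}\,L/M\le\tilde R_{jj}/2+CPL^2/M^2.$$

For the last term we use the Giné-Latała-Zinn inequality [20]. For $m$ independent copies of a variable and a bounded symmetric kernel $h$ with zero mean in each argument, it states that, except with probability $Ce^{-t}$,
$$\Big|\sum_{k\ne l}h(v_k,v_l)\Big|\le C\Big(m\|h\|_{L^2}\sqrt t+m\|h\|_{L^2\to L^2}t+\sqrt m\sup_v\|h(v,\cdot)\|_{L^2}t^{3/2}+\|h\|_\infty t^2\Big).$$
For $h(v,v')=\operatorname{Re}vv'^H$, these four norms are at most $\sqrt{\beta P}$, $\beta$, $2\sqrt{\beta P}$ and $4P$. Take $t=CL$ and use $L\le\sqrt M$. With probability at least $1-1/N$, for all $j$,
$$|\hat p_j-\tilde R_{jj}|\le\tilde R_{jj}/2+CPL/M^{3/2}.$$
The constant here does not depend on $c$, so the last term is at most $\gamma/100$ for small $c$. The threshold $\gamma/40$ therefore separates $S$ from its complement. ■

Condition (23) prevents the correlated wavefronts from focusing on a small part of the aperture. Suppose each source is multiplied by an independent uniform propagation phase, held fixed during the observation. Hoeffding's inequality for vector sums and a union bound over $d$ then give $P_{\max}\le CL\operatorname{tr}R$ with probability at least $1-1/N$. In that model, a random linear array identifies $c\gamma M^{3/2}/\log^2N$ sources of power at most one and floor $\gamma$, on any fixed support.

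## VI. Examples

The first example gives the tradeoff between correlation and number of sources that motivated [1]. We measure correlation by its root mean square. The sufficient condition applies in particular when every cross correlation has magnitude at most $\rho$.

*Corollary 2:* Let $0<\gamma\le1/2$, $M\ge CL$ and $\sqrt L/(\gamma M)\le\rho\le1$. Consider the covariances with at most $D$ active sources, floor $\gamma$, powers $R_{jj}\le1$, and $\sum_{i\ne j}|R_{ij}|^2\le\rho^2D^2$. Put
$$D_*=M+\frac{\gamma M}{\sqrt{\log N}}\max\Big\{\sqrt M,\frac1\rho\Big\}.\tag{25}$$
The class is identifiable with $M$ sensors if $D\le cD_*$. It is not identifiable if $CD_*\le D\le N/2$.

*Proof:* The case $D<M$ was treated in the proof of Corollary 1. Otherwise we apply Theorem 2 with $\epsilon=1/2$ and one of the bounds
$$\mathcal E_{\lfloor M/2\rfloor}^2\le\lambda_{\lfloor M/2\rfloor+1}\operatorname{tr}R\le2D^2/M,\qquad\mathcal E_0^2\le D+\rho^2D^2.$$
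The first gives (19) when $D\le c\gamma M^{3/2}/\sqrt L$. The second gives (19) when $D\le c\gamma M/(\rho\sqrt L)$, since the lower bound on $\rho$ then implies $D\le c\gamma^2M^2/L$.

For the converse, let $K=\lceil\max(4M,\rho^{-2})\rceil$. The assumption $D\ge CD_*$ gives $D\ge\max(K,32M)$. Take $\mu_k=D/K$ for $k\le K$, and $\mu_k=0$ otherwise. Then $\sum_{k\ge M+2}\mu_k^2\ge D^2/(2K)$, which implies (7).

On the event (6), the squared off-diagonal entries of (5) sum to at most $\sum_k\mu_k^2=D^2/K\le\rho^2D^2$. Each diagonal entry indexed by $S_0$ is $\gamma+\Gamma/(16K)$, with $\Gamma$ a gamma variable of shape $K$. All of these are at most one, except with probability $De^{-3K}$. Thus (5) lies in the class with probability greater than $1/2$, and Theorem 1 applies. ■

When $\rho=1$ the correlation constraint is vacuous. Theorem 3 shows that in this case $2M$ Gaussian snapshots already suffice, provided $D+\sigma^2\le c\gamma M^{3/2}/\sqrt L$.

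The second example concerns sources which share a few common waveforms. The number of identifiable sources changes order as the number of these waveforms passes $M$.

*Corollary 3:* Let $0<\epsilon<1$ and $M\ge C_\epsilon L$. Consider the covariances $R=\Delta+F$ with at most $D$ active sources, where $\Delta\succeq0$ is diagonal with entries in $[1/2,1]$ on $S$, and $F\succeq0$ has rank at most $r$.

1) If $r\le(1-\epsilon)M$ and $D\le c_\epsilon M^2/L$, the class is identifiable with $M$ sensors. No bound on $F$ is needed.

2) If $r\ge(1+\epsilon)M$ and $C_\epsilon M^{3/2}/\sqrt L\le D\le N/2$, it is not identifiable, even when all powers are restricted to be at most one.

*Proof:* The floor is $1/2$ and $\mathcal E_r(R)\le\|\Delta\|_F\le\sqrt D$, so Theorem 2 gives the first part. For the second, repeat the converse of Corollary 2 with $\gamma=1/2$ and $K=\lceil(1+\epsilon)M\rceil$. The random term in (5) has rank at most $K\le r$, and
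$$\sum_{k\ge M+2}\mu_k^2=(K-M-1)D^2/K^2\ge c_\epsilon D^2/M.\qquad\blacksquare$$

## VII. Conclusion

We studied exact support recovery when every source has a positive prediction error variance and the sensing matrix is independent of the source covariance. For every eigenvalue envelope covered by Corollary 1, the required number of sensors is determined up to absolute constants. With bounded powers, constant floor and $M\gtrsim\log N$, correlation can reduce the number of identifiable sources to order $M^{3/2}/\sqrt{\log N}$, but no further. The constants have not been optimized, and the guarantee for linear arrays needs a peak power bound and loses logarithmic factors. Fully coherent sources and directions off the grid are not covered.

## References

[1] P. Pal and P. P. Vaidyanathan, "Conditions for identifiability in sparse spatial spectrum sensing," *Proc. EUSIPCO*, 2013.

[2] M. Wax and I. Ziskind, "On unique localization of multiple sources by passive sensor arrays," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, 1989.

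[3] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[4] R. O. Schmidt, "Multiple emitter location and signal parameter estimation," *IEEE Trans. Antennas Propag.*, vol. 34, 1986.

[5] P. Pal and P. P. Vaidyanathan, "Pushing the limits of sparse support recovery using correlation information," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[6] A. Fengler and P. Jung, "On the restricted isometry property of centered self Khatri-Rao products," arXiv:1905.09245.

[7] A. Fengler, S. Haghighatshoar, P. Jung and G. Caire, "Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[8] G. Tang and A. Nehorai, "Performance analysis for sparse support recovery," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[9] L. Ramesh, C. R. Murthy and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

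[10] D. D. Ariananda and G. Leus, "Direction of arrival estimation of correlated signals using a dynamic linear array," *Proc. Asilomar Conf.*, 2012.

[11] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[12] S. P. Applebaum, "Adaptive arrays," *IEEE Trans. Antennas Propag.*, vol. 24, 1976.

[13] A. Gittens and M. W. Mahoney, "Revisiting the Nyström method for improved large-scale machine learning," *J. Mach. Learn. Res.*, vol. 17, 2016.

[14] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. SODA*, 2012.

[15] R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff, "Hutch++: Optimal stochastic trace estimation," *Proc. SOSA*, 2021.

[16] A. Tsigler and P. L. Bartlett, "Benign overfitting in ridge regression," *J. Mach. Learn. Res.*, vol. 24, 2023.

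[17] W. Swartworth and D. P. Woodruff, "Optimal eigenvalue approximation via sketching," *Proc. STOC*, 2023.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[20] E. Giné, R. Latała and J. Zinn, "Exponential and moment inequalities for U-statistics," in *High Dimensional Probability II*. Birkhäuser, 2000.
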